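# Convex chance constraints and rare events: optimal values from a sample size independent of the risk level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider chance-constrained problems with $n$ continuous variables, a compact convex decision set, a convex cost and a constraint that is convex in the decision. We prove that every such problem has an importance sampling (IS) measure under which Sample Average Approximation (SAA) finds the optimal value from a number of samples independent of the risk level $\alpha$. The permitted error is a factor $1\pm\varepsilon$ in $\alpha$, plus an arbitrarily small additive term. If the constraint is jointly convex in the decision and the noise, the noise has a log-concave density and $\alpha\le\varepsilon/(600n)$, then $n/\varepsilon^2$ samples suffice up to logarithmic factors. For arbitrary distributions, $\varepsilon^{-O(n)}$ samples suffice. For SAA with ordinary likelihood ratios, the first bound is optimal up to logarithmic factors and the exponential growth in $n$ of the second is unavoidable. These are existence results, and they hold even when no measure reduces variance uniformly. In the jointly convex log-concave case we also give a procedure that computes a nearly feasible, nearly optimal decision, provided that an efficient IS measure is available separately for each decision in a convex outer approximation of the feasible set.

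## 1 Introduction

A chance constraint limits to $\alpha$ the probability that a decision violates a random constraint. Sample Average Approximation (SAA) replaces that probability by a frequency in a sample. The sample sizes known to justify this grow like $n/\alpha$, where $n$ is the number of variables [6, 7, 18], and are out of reach when $\alpha$ is $10^{-6}$ or $10^{-9}$.

For one fixed decision, the factor $1/\alpha$ can always be removed in principle by importance sampling (IS): one samples conditionally on violation. In optimization, the same sample has to serve decisions whose violation events may be unrelated. Barrera, Homem-de-Mello, Moreno, Pagnoncelli and Canessa [2] identified this obstacle. They proposed to look for an IS measure that reduces variance uniformly over an outer approximation of the feasible set, and built one for a network design problem with Bernoulli demands.

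Other methods also depend on special structure. Nemirovski and Shapiro [22] obtain conservative solutions from a number of amplified scenarios polynomial in $\ln(1/\alpha)$, for bi-affine constraints and light tails. Lukashevich et al. [19] treat Gaussian linear constraints, with a bound that can grow with the number of inequalities. Choi et al. [8] obtain an asymptotic polynomial saving for asymptotically homogeneous constraints, and Tong et al. [24] replace sampling by large deviations approximations. The closest result to ours is that of Blanchet, Zhang and Zwart [3]. For regularly varying tails and suitably scaling constraints, they obtain a sample size bounded in $\alpha$ and a cost within a constant factor of optimal. They need an event of probability $O(\alpha)$ that contains the violation events of all feasible decisions, which is again a uniformity condition.

These works leave a basic question open. Is there always one IS measure under which the sampled problem has nearly the right optimal value, with a sample size independent of $\alpha$? We show that for convex problems on a compact set the answer is yes. Accuracy is measured by a relative change $\varepsilon$ in the risk level, and we find two regimes.

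- Suppose that the constraint is jointly convex and that the distribution has a density and is $(-1)$-concave. This includes all log-concave densities and some heavy-tailed ones. For $\alpha\le\varepsilon/(600n)$, a sample of size $n/\varepsilon^2$ times logarithmic factors suffices (Theorem 4). The bound does not involve $\alpha$, the dimension of the noise or the number of inequalities in a joint constraint. Order $n/\varepsilon^2$ is necessary in the worst case (Proposition 8).
- For an arbitrary distribution and a constraint convex only in the decision, $\varepsilon^{-O(n)}$ samples suffice at every risk level (Theorem 9). Some problems with $\alpha\le2^{-n}$ need exponentially many samples under every IS measure (Theorem 11).

Uniform variance reduction can be impossible even with two variables and uniform noise (Proposition 3). What makes the results possible is that the sample need not estimate the risk of every decision. It only has to exhibit a risk above $\alpha$ for each decision that is too cheap, and convexity lets a small part of the sample space do this for all of them at once. Keeping only relevant scenarios is also the idea behind the risk regions of [12], which preserve the tail risk of every decision.

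The measures in Theorems 4 and 9 depend on the problem, and we do not claim that they are cheap to construct. These theorems concern the optimal value, and do not assert that the sampled minimizer is feasible. The lower bounds concern independent draws and ordinary likelihood ratios. Integer decisions, as in the application in [2], are not covered. Our constructive result is Theorem 12, for the first class of problems. It replaces the single uniformly efficient measure of [2] by a separate measure for each decision in a convex outer approximation, and returns a nearly feasible, nearly optimal decision.

Section 2 sets up the problem. Section 3 treats jointly convex problems and Section 4 arbitrary distributions. Section 5 describes the constructive procedure, and Section 6 concludes.

## 2 Convex chance constraints and SAA with importance sampling

Let $\xi$ have distribution $\mu$ on $\mathbb R^d$. Write $V_x=\{\xi:G(x,\xi)>0\}$ and $p(x)=\mu(V_x)$, and let

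$$\vartheta(\alpha):=\min\{h(x):x\in X,\ p(x)\le\alpha\},\tag{1}$$

with $\min\emptyset=+\infty$. The following assumption is in force throughout.

**Assumption 1.** The set $X\subset\mathbb R^n$ is nonempty, compact and convex. The function $h:\mathbb R^n\to\mathbb R$ is convex, and $G:\mathbb R^n\times\mathbb R^d\to\mathbb R$ is convex in $x$ and Borel in $\xi$.

Joint constraints are included by taking $G$ to be a maximum. By Fatou's lemma $p$ is lower semicontinuous, so the minimum in (1) is attained when it is finite.

An *IS measure* is a probability measure $\nu$ with $\mu\ll\nu$. Its likelihood ratio is $L=d\mu/d\nu$. Let $P_Nf$ be the average of $f$ over $N$ independent draws from $\nu$. The SAA-IS problem of [2] is

$$\hat\vartheta:=\min\{h(x):x\in X,\ \hat p(x)\le\alpha\},\qquad \hat p(x):=P_N[L\mathbb 1_{V_x}].\tag{2}$$

Fix $\varepsilon\in(0,1/2]$, $\beta\in(0,1)$ and any real number $v<\vartheta((1+\varepsilon)\alpha)$. Our goal is to have

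$$v<\hat\vartheta\le\vartheta((1-\varepsilon)\alpha)\tag{3}$$

with probability at least $1-\beta$. The measure may depend on $v$, but the sample size will not. The letter $C$ denotes absolute constants that may change from line to line.

For any $\nu$, Markov's inequality shows that the right inequality in (3) has probability at least $\varepsilon$. The minimum of several replications of (2) is therefore a valid statistical lower bound, however $\nu$ was chosen. The issue is whether some $\nu$ makes that bound tight.

### 2.1 Support scenarios

Write $x\prec y$ if $(h(x),x_1,\dots,x_n)$ precedes $(h(y),y_1,\dots,y_n)$ lexicographically. Every nonempty compact set has a unique *least point* in this order. The next two lemmas are standard arguments from the scenario approach [6, 7].

**Lemma 1.** *Let $Y$ be compact and convex, and let $y$ be the least point of $Y$ satisfying a finite family of closed convex constraints. Then $y$ is the least point of $Y$ satisfying some subfamily of at most $n$ of them.*

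*Proof.* The set $\{x\in Y:x\prec y\}$ is convex and misses the intersection of the constraint sets. By Helly's theorem, at most $n+1$ of these sets already have empty intersection. The first set must be among them, since $y$ lies in all the others. □

**Lemma 2.** *Let $\omega:\mathbb R^d\to[0,W]$ be Borel, $q(x)=\mathbb E_\nu[\omega\mathbb 1_{V_x}]$ and $\hat q(x)=P_N[\omega\mathbb 1_{V_x}]$.*

1. *If $q(x)\le(1-\varepsilon)\alpha$, then $\mathbb P\{\hat q(x)>\alpha\}\le e^{-\varepsilon^2\alpha N/(2W)}$.*
2. *Let $Y$ be compact and convex and $N\ge4n/\varepsilon$. Except with probability $(N+1)^ne^{-\varepsilon^2\alpha N/(12W)}$, the set $\{x\in Y:\hat q(x)\le\alpha\}$ is empty or its least point satisfies $q<(1+\varepsilon)\alpha$.*

*Proof.* Part 1 is Bernstein's inequality.

In part 2, the least point is also the least point of $Y$ subject to the sampled constraints that it satisfies. By Lemma 1 it is determined by one of at most $(N+1)^n$ sets of at most $n$ draws. Condition on one such set, and suppose that the point $x$ it determines has $q(x)\ge(1+\varepsilon)\alpha$. The other draws contribute to $N\hat q(x)$ independent terms in $[0,W]$, of total mean at least $(N-n)(1+\varepsilon)\alpha\ge(1+\varepsilon/2)N\alpha$. The Chernoff bound and a union bound finish the proof. □

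### 2.2 Uniform variance reduction can be impossible

**Proposition 3.** *For all $\alpha,\delta\in(0,1)$ there is a problem with $n=2$, linear inequalities and $\mu$ uniform on a cube, with the following property. Every $x\in X$ is feasible, and for every IS measure some $x\in X$ has $\operatorname{Var}\hat p(x)$ at least $1-\delta$ times its (positive) value under $\nu=\mu$.*

*Proof.* Let $X$ be a regular polygon with vertices $x^1,\dots,x^d$. Choose affine functions with $f_i(x^i)=\alpha$ and $f_i(x^j)\le0$ for $j\ne i$. Let $\mu$ be uniform on $[0,1]^d$ and $G(x,\xi)=\max_i(f_i(x)-\xi_i)$. By convexity, $p\le\sum_i(f_i)_+\le\alpha$ on $X$. Up to null sets, $V_{x^i}=\{\xi_i<\alpha\}$.

Let $\phi(\xi)$ be the fraction of coordinates below $\alpha$. Then

$$\frac1d\sum_i\mathbb E_\nu[L^2\mathbb 1_{V_{x^i}}]=\mathbb E_\nu[L^2\phi]\ge\big(\mathbb E_\mu\sqrt\phi\big)^2.$$

The right side does not depend on $\nu$ and tends to $\alpha$ as $d\to\infty$. Subtracting $\alpha^2$ gives the claim. □

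The proposition concerns the estimator in (2). It does not apply to the decision-dependent likelihood ratios also studied in [2], which exploit constraints that ignore some coordinates of $\xi$.

## 3 Choosing the IS measure for jointly convex problems

**Assumption 2.** The function $G$ is jointly convex in $(x,\xi)$. The measure $\mu$ has a density and is $(-1)$-concave: for convex sets $A,A'$ of positive measure and $\lambda\in(0,1)$,

$$\frac1{\mu((1-\lambda)A+\lambda A')}\le\frac{1-\lambda}{\mu(A)}+\frac{\lambda}{\mu(A')}.$$

Every log-concave density qualifies, as does a multivariate Student distribution with at least one degree of freedom [4]. Joint linear constraints with random right-hand side are the basic example of such a $G$.

If $\{G\le0\}$ has the form $Z_0\times\mathbb R^d$, the constraint is deterministic, and Theorem 4 and Lemma 13 below are trivial. We exclude this case whenever Assumption 2 is used.

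**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and $\alpha\le\varepsilon/(600n)$. There is an IS measure such that (3) holds with probability at least $1-\beta$ whenever*

$$N\ge\frac{Cn\Lambda^6}{\varepsilon^2},\qquad\Lambda:=\ln\frac{2n}{\varepsilon\beta}.\tag{4}$$

The proof replaces each relevant scenario by a single linear inequality that the scenario implies, and arranges for the right-hand sides of these inequalities to have bounded density.

**Definition 5.** Let $\gamma>0$ and let $\Delta<1$ be a power of $1/2$. A *linear model* with level $\gamma$ and mesh $\Delta$ consists of unit vectors $a_i\in\mathbb R^r$ and weights $\tau_i>0$, finite in number, with

$$\sum_i\tau_ia_ia_i^{\mathsf T}=I_r,\tag{5}$$

together with Borel labels $i(\xi),t(\xi)$ defined on a Borel subset of $\mathbb R^d$, such that:

- (a) either $t=-2$ or $\Delta\le|t|<2$;
- (b) $\mu\{t<0\}\le\gamma$;
- (c) $\mu\{i(\xi)=i,\ t\in I\}\le3\gamma\tau_i|I|$ for every $i$ and every interval $I\subset(-2,2)$.

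Put $\|z\|=\sum_i\tau_i|a_i\cdot z|$ and $B=\{z:\|z\|\le1\}$. Taking traces in (5), and using $|z|^2=\sum_i\tau_i(a_i\cdot z)^2\le|z|\,\|z\|$, we get

$$\sum_i\tau_i=r,\qquad|z|\le\|z\|.\tag{6}$$

Write $a(\xi)=a_{i(\xi)}$. The *test sets* of the model are

$$H_z=\{\xi:t(\xi)\le a(\xi)\cdot z\},\qquad H_z^+=H_z\cap\{t>0\},\qquad z\in B.$$

Its *layers* are those sets $\{T\le t<2T\}$ and $\{T\le-t<2T\}$, for $T=\Delta,2\Delta,\dots,2$, that have positive measure. Their number is $J\le2\log_2(4/\Delta)$.

We state two lemmas, deduce the theorem from them, and then prove them. In both, $\eta=\varepsilon/8$.

**Lemma 6.** *Suppose that Assumption 2 holds and $0<\gamma\le\eta/(24(n+1))$. Let $Y$ be a nonempty compact convex set on which $p>\gamma$. There is a linear model with level $\gamma$, $r\le n+1$ and $\Delta\ge\eta/(32r)$, such that every $V_x$ with $x\in Y$ contains a test set of measure at least $(1-\eta)\gamma$.*

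**Lemma 7.** *Take a linear model with $r\le n+1$ and $\Delta\ge\eta/(32r)$. Let $\nu$ be an IS measure with $\nu\ge\mu(\cdot\mid F)/(3J)$ for every layer $F$, and assume (4). With probability at least $1-\beta/2$, every test set $H$ satisfies*

$$P_N[L\mathbb 1_H]\ge\mu(H)-\eta\gamma.$$

*Proof of Theorem 4.* Put $\gamma=(1+\varepsilon)\alpha$ and $Y=\{x\in X:h(x)\le v\}$. Then $p>\gamma$ on $Y$, and $\gamma\le\varepsilon/(400n)\le\eta/(24(n+1))$.

Take the model of Lemma 6, and let $\nu_1$ be the average of $\mu(\cdot\mid F)$ over its layers. Let $x^-$ be optimal at level $(1-\varepsilon)\alpha$, and let $\nu_2=\mu(\cdot\mid V_{x^-})$. If $Y$ is empty, take $\nu_1=\mu$. If $x^-$ does not exist or $p(x^-)=0$, take $\nu_2=\mu$. In these cases the corresponding half of (3) is trivial. Set

$$\nu=(\mu+\nu_1+\nu_2)/3.\tag{7}$$

By the two lemmas, with probability at least $1-\beta/2$ every $x\in Y$ has $\hat p(x)\ge(1-2\eta)\gamma>\alpha$. Then $\hat\vartheta>v$.

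On $V_{x^-}$ we have $L\le3\alpha$. By Lemma 2, $x^-$ is feasible in (2) except with probability $e^{-\varepsilon^2N/6}\le\beta/2$. This gives the other half of (3). □

### 3.1 Two tools

*Polyhedral relaxations.* The closed convex set $\{G\le0\}$ is the solution set of countably many inequalities $b_i\cdot x+c_i\cdot\xi\le e_i$. At least one of them has $c_i\ne0$. We may assume that all do: replace each of the others by its sums with $1/k$ times that inequality, for $k=1,2,\dots$.

Keep the first $M$ inequalities, and fix a point $x_0$. For $s\in\mathbb R^M$ define

$$D_i(\xi)=e_i-b_i\cdot x_0-c_i\cdot\xi,\qquad s_i(x)=b_i\cdot(x-x_0),$$

$$U(s)=\{\xi:D_i(\xi)<s_i\text{ for some }i\},\qquad\pi(s)=\mu(U(s)).$$

The sets $U(s(x))$ do not depend on $x_0$, and they increase to $V_x$ as $M\to\infty$. The function $\pi$ is nondecreasing. It is continuous, because $\mu$ has a density and $c_i\ne0$. Moreover,

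$$U((1-\lambda)s+\lambda s')^c\supseteq(1-\lambda)U(s)^c+\lambda U(s')^c.$$

Assumption 2 therefore shows that

$$\Psi(s):=\frac{\pi(s)}{1-\pi(s)}=\frac1{\mu(U(s)^c)}-1\quad\text{is convex.}\tag{8}$$

*Lewis weights.* We use the following theorem of Lewis [17]; see also [10]. If $\ell_1,\dots,\ell_M$ are nonzero linear forms spanning a space of dimension $r$, there are unit vectors $a_i\in\mathbb R^r$ and weights $\tau_i>0$ satisfying (5), and a linear map $z(\cdot)$ into $\mathbb R^r$, such that $\ell_i(u)=\tau_i\,a_i\cdot z(u)$ for all $i$ and $u$.

### 3.2 Construction of the linear model

*Proof of Lemma 6.* **Step 1: a tangent inequality.** By compactness there is an $M$ with $\pi(s(x))>\gamma$ throughout $Y$. Increase all the $e_i$ by a common amount until the minimum over $Y$ equals $\gamma$. This is possible by continuity, and the inclusion $U(s(x))\subseteq V_x$ is preserved. Take $x_0$ to be a minimizer, so that $\pi(0)=\gamma$.

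The function $\Psi$ is finite near $0$, and $0$ minimizes it on the convex set $s(Y)$. Hence it has a subgradient $\tilde w$ at $0$ with $\tilde w\cdot s(x)\ge0$ on $Y$. Monotonicity gives $\tilde w\ge0$. Put $w=(1-\gamma)^2\tilde w$. We claim that

$$\pi(s)\ge\gamma+w\cdot s-2(w\cdot s)^2\qquad\text{for all }s\in\mathbb R^M.\tag{9}$$

Write $y=w\cdot s$. If $y<-\gamma$, the right side is negative. Otherwise $1-\gamma+y\ge1/2$, and the subgradient inequality rearranges to $\pi(s)-\gamma\ge y-y^2/(1-\gamma+y)$. This proves (9).

Since $\pi(s)\to0$ when all coordinates tend to $-\infty$, we have $w\ne0$. Delete the inequalities with $w_i=0$. Letting the corresponding $s_i$ tend to $-\infty$ shows that (9) still holds, and therefore so does $\pi(0)=\gamma$.

Apply Lewis's theorem to the nonzero forms $(u,u_0)\mapsto w_i(b_i\cdot u+u_0)/(2\gamma)$ on $\mathbb R^{n+1}$. Let $z(x)$ be the image of $(x-x_0,0)$. After multiplying inequality $i$ by $w_i/(2\gamma\tau_i)$ and rescaling $w$ accordingly, we have

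$$s_i(x)=a_i\cdot z(x),\qquad w_i=2\gamma\tau_i,\qquad\sum_i\tau_i\,a_i\cdot z(x)\ge0\quad(x\in Y).\tag{10}$$

Let $\Delta$ be the largest power of $1/2$ not exceeding $\eta/(16r)$.

We shall twice use the supply–demand theorem [15]. In a finite bipartite graph, masses on one side can be shipped within capacities on the other if every subset has mass at most the total capacity of its neighbors. One side will consist of *cells* $(i,l)$. The other will consist of atoms of the finite algebra generated by the events $\{D_i<l\Delta\}$, for integers $|l|\le1/\Delta$. As $\mu$ has a density, these atoms can be split into Borel sets of any prescribed masses. For the same reason, every set of positive measure carries a uniformly distributed Borel function.

**Step 2: positive labels.** For $1\le l\le1/\Delta$, give cell $(i,l)$ the mass $2\gamma(1-4\gamma r)\tau_i\Delta$. Its neighbors are the scenarios outside $U(0)$ with $D_i<l\Delta$, and capacities are given by $\mu$.

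Given a set of cells, let $l_i$ be the largest $l$ for which it contains $(i,l)$, or $0$ if there is none. Put $s_i=l_i\Delta$. The neighbors of the set form $U(s)\setminus U(0)$. Since $w\cdot s\le2\gamma r$, inequality (9) gives

$$\mu(U(s)\setminus U(0))\ge(1-4\gamma r)\,w\cdot s,$$

which is at least the mass of the set of cells. We can thus assign to the cells disjoint sets of neighboring scenarios, of exactly the stated masses. On the set assigned to $(i,l)$, let $i(\xi)=i$ and let $t$ be uniform on $[l\Delta,(l+1)\Delta)$.

**Step 3: negative labels.** Let $\mathbf 1$ be the vector of ones. On $U(-\mathbf 1)$ put $t=-2$, and let $i(\xi)$ be the first index with $D_i<-1$.

We ship the rest of $U(0)$ to cells $(i,l)$ with $0\le l<1/\Delta$. Such a cell has capacity $2\gamma(1+2\gamma)\tau_i\Delta$, and its neighbors are the scenarios with $D_i<-l\Delta$.

Let $A$ be a union of atoms in $U(0)\setminus U(-\mathbf 1)$. For each $i$, its neighbors are the cells $(i,l)$ with $0\le l<l_i$, for some $l_i\le1/\Delta$. Put $s_i=l_i\Delta$. Every $\xi\in A$ has $D_i\ge-s_i$ for all $i$, so $A\subseteq U(0)\setminus U(-s)$. With $y=w\cdot s$, inequality (9) gives

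$$\mu(A)\le\min\{\gamma,\ y+2y^2\}\le(1+2\gamma)y.$$

This is the total capacity of the neighbors, so the shipment exists.

Leave unlabeled the scenarios sent to cells with $l\le1$. Their measure is at most $6\gamma r\Delta$. On the set sent to $(i,l)$ with $l\ge2$, let $i(\xi)=i$ and let $t$ be uniform on $[-l\Delta,-(l-1)\Delta)$.

Properties (a)–(c) now hold. Also $D_{i(\xi)}(\xi)<t(\xi)$ whenever $t(\xi)\ne-2$.

**Step 4: test sets.** For $z\in B$ put $A_\pm(z)=\sum_i\tau_i(a_i\cdot z)_\pm$. By (6), $|a_i\cdot z|\le1$. Step 2 gives

$$\frac{\mu(H_z^+)}\gamma=2(1-4\gamma r)\sum_i\tau_i(a_i\cdot z-\Delta)_+\ge2A_+(z)-8\gamma r-2r\Delta.\tag{11}$$

A scenario with a negative label lies in $H_z$ unless $a\cdot z<t<0$. Step 3 therefore gives

$$\frac{\mu(H_z\setminus H_z^+)}\gamma\ge1-6r\Delta-2(1+2\gamma)A_-(z).\tag{12}$$

Let $x\in Y$. If $z=z(x)$ lies in $B$, every $\xi\in H_z$ has $D_i(\xi)<s_i(x)$ for $i=i(\xi)$. Hence $H_z\subseteq V_x$. By (10), $A_+(z)\ge A_-(z)$, so (11) and (12) give

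$$\mu(H_z)/\gamma\ge1-8r\Delta-12\gamma r\ge1-\eta.$$

If $z(x)\notin B$, put $z=z(x)/\|z(x)\|$. On $H_z^+$ we have $0<t\le a\cdot z\le a\cdot z(x)$, so $H_z^+\subseteq V_x$. Here $A_+(z)\ge1/2$ by (10), and (11) gives $\mu(H_z^+)\ge(1-\eta)\gamma$. □

### 3.3 Sampling from the linear model

The labeled set has measure of order $n\gamma$, so Lemma 2 would give a sample size quadratic in $n$. To save a factor $n$ we use the small entropy of $B$, as Bourgain, Lindenstrauss and Milman [5] did for zonoids. We handle the discontinuity of indicators by Gaussian perturbation and chaining, following ideas of [20] and [1].

We need two facts. First, for every $\delta>0$,

$$B\text{ is covered by }\exp\big(C\ln(2r)/\delta\big)\text{ Euclidean balls of radius }\sqrt\delta.\tag{13}$$

To see this, let $g$ be a standard Gaussian vector and $u=\sqrt{2\ln r}$. For $z\in B$, (5) and (6) give

$$g\cdot z=\sum_i\tau_i(a_i\cdot z)(a_i\cdot g)\le u+\sum_i\tau_i|a_i\cdot g|\,\mathbb 1_{\{|a_i\cdot g|>u\}}.$$

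Thus $\mathbb E\sup_{z\in B}g\cdot z\le u+re^{-u^2/2}=u+1$. Sudakov's inequality [16] bounds the logarithm of the covering number at radius $\rho$ by $C\rho^{-2}(\mathbb E\sup_Bg\cdot z)^2$, which proves (13).

Second, let $g_u(\xi)$ be jointly measurable with $|g_u|\le W$. Fix $0<\lambda\le1/W$ and a distribution $\Pi$ for the parameter $u$. With probability at least $1-\beta'$, every distribution $Q$ satisfies

$$\mathbb E_{u\sim Q}\big[\mathbb E_\nu g_u-P_Ng_u\big]\le\lambda\,\mathbb E_{u\sim Q}\mathbb E_\nu g_u^2+\frac{\mathrm{KL}(Q\|\Pi)+\ln(1/\beta')}{\lambda N},\tag{14}$$

where KL denotes relative entropy. Indeed, $e^y\le1+y+y^2$ for $|y|\le1$, so

$$\Phi_u=\lambda N(\mathbb E_\nu g_u-P_Ng_u)-\lambda^2N\,\mathbb E_\nu g_u^2$$

satisfies $\mathbb Ee^{\Phi_u}\le1$. By Markov's inequality, $\mathbb E_{u\sim\Pi}e^{\Phi_u}\le1/\beta'$ with probability at least $1-\beta'$. Now use $\mathbb E_Q\Phi_u\le\mathrm{KL}(Q\|\Pi)+\ln\mathbb E_\Pi e^{\Phi_u}$.

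*Proof of Lemma 7.* Let $k_*$ be the least positive integer with $J(13k_*+18)2^{-k_*}\le\eta$. Put $\zeta=2^{-k_*}$ and $\theta=\zeta/(18Jr)$. Then $J$, $k_*$ and $\ln(2/\theta)$ are at most $C\Lambda$, and $1/\zeta\le C\Lambda^2/\varepsilon$.

Fix a layer $F$ with scale $T$. By (b) and (c), $\mu(F)\le3rT\gamma$. Therefore

$$\omega:=L\mathbb 1_F/\gamma\le W:=9JrT.$$

For $z\in B$ and $\delta\le T/4$ we have

$$\mathbb E_\nu\big[\omega\,\mathbb 1_{\{|t-a\cdot z|\le\delta\}}\big]\le12\delta/T.\tag{15}$$

If $T=2$, the event misses $F$. Otherwise only indices with $|a_i\cdot z|\ge T/2$ contribute. Their weights $\tau_i$ sum to at most $2/T$, and by (c) each contributes at most $6\tau_i\delta$.

For $0\le k\le k_*$ put $\delta_k=2^{-k-3}T$ and $\sigma_k^2=\delta_k^2/(2\ln(2/\theta))$. Given $z\in B$, take independent vectors $u_k\sim\mathcal N(z,\sigma_k^2I)$, and define

$$f=\omega\,\mathbb 1_{\{t\le a\cdot z\}},\qquad f_k=\omega\,\mathbb 1_{\{t\le a\cdot u_k-\delta_k\}},\qquad f_{-1}=0.$$

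For every unit vector $a$, we have $|a\cdot(u_k-z)|\le\delta_k$ except with probability $\theta$. So, pointwise in $\xi$,

$$\mathbb E_uf_k\le f+\theta W\le f+\zeta,\qquad\mathbb E_u|f_k-f|\le\omega\big(\mathbb 1_{\{|t-a\cdot z|\le2\delta_k\}}+\theta\big).\tag{16}$$

Together with (15), this yields

$$\mathbb E_u\mathbb E_\nu|f_k-f|\le3\cdot2^{-k}+6r\theta\le4\cdot2^{-k}.\tag{17}$$

The final bound also holds for $k=-1$, since $\mathbb E_\nu f\le3$ by (b) and (c). The increments $g_k=f_k-f_{k-1}$ thus satisfy $|g_k|\le W$ and $\mathbb E_u\mathbb E_\nu g_k^2\le12W2^{-k}$.

Let $\Pi_k$ be the uniform mixture of the laws $\mathcal N(z',\sigma_k^2I)$, where $z'$ ranges over the centers in (13) for $\delta=\delta_k$. For every $z\in B$,

$$\mathrm{KL}\big(\mathcal N(z,\sigma_k^2I)\,\|\,\Pi_k\big)\le\frac{C\ln(2r)}{\delta_k}+\frac{\delta_k}{2\sigma_k^2}\le\frac{C\Lambda2^k}T.$$

Apply (14) to $g_k$, with parameter $(u_k,u_{k-1})$ and $\Pi=\Pi_k\otimes\Pi_{k-1}$. For $k=0$ use only $u_0$ and $\Pi_0$. Take $\lambda=2^k\zeta/W$ and $\beta'=\beta/(2J(k_*+1))$. Except with probability $\beta'$, every $z\in B$ satisfies

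$$\mathbb E_u\big[\mathbb E_\nu g_k-P_Ng_k\big]\le12\zeta+\frac{C\Lambda Jr}{\zeta N}\le13\zeta,$$

where the last step uses (4). Summing over $k$ and using (16) and (17), we obtain

$$P_Nf\ge\mathbb E_uP_Nf_{k_*}-\zeta\ge\mathbb E_\nu f-(13k_*+18)\zeta\ge\mathbb E_\nu f-\eta/J.$$

With probability at least $1-\beta/2$ this holds for all layers and all $z\in B$. Sum over all layers to treat $H_z$, and over the positive layers to treat $H_z^+$. □

### 3.4 A lower bound

Let $\mu$ be uniform on $[0,1]^n$, and consider the smallest cube that contains $\xi$ with probability $1-\alpha$:

$$\min\{u:(x,u)\in[0,1]^{n+1},\ \mathbb P\{\xi\notin x+[0,u]^n\}\le\alpha\}.$$

This problem has $n+1$ variables and satisfies Assumption 2. Its value is $\vartheta(\alpha)=(1-\alpha)^{1/n}$, which is strictly decreasing.

**Proposition 8.** *There is an absolute constant $c_0>0$ such that, if $\varepsilon\le c_0$, $\alpha\le c_0\varepsilon$ and $N\le c_0n/\varepsilon^2$, then every IS measure for this problem gives*

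$$\mathbb P\{\hat\vartheta\le\vartheta((1+2\varepsilon)\alpha)\}\ge c_0.$$

*Proof.* Put $\theta=1-\vartheta((1+2\varepsilon)\alpha)$, so that $n\theta\le2\alpha$ when $c_0$ is small. Consider the $2n$ slabs $\{\xi_i<\theta\}$ and $\{\xi_i>1-\theta\}$ of the unit cube. Let $A_i^-$ and $A_i^+$ be the parts of these two slabs that lie in no other slab. All these sets have the same measure $\mu_0\le(1+2\varepsilon)\alpha/n$. The set $O$ of points in several slabs has measure at most $8\alpha^2$.

For any choice of $A_i\in\{A_i^-,A_i^+\}$, some cube of side $1-\theta$ misses only points of $O\cup\bigcup_iA_i$. It therefore suffices to find a choice with

$$\frac1{\mu_0}\sum_iP_N[L\mathbb 1_{A_i}]\le(1-3\varepsilon)n\quad\text{and}\quad P_N[L\mathbb 1_O]\le\varepsilon\alpha.\tag{18}$$

By Markov's inequality, the second condition fails with probability at most $8c_0$.

Let $N_i^\pm$ count the draws in $A_i^\pm$, and put $\nu_i^\pm=\nu(A_i^\pm)>0$. Relabel so that $\nu_i^+\le\nu_i^-$. Define

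$$M_i^\pm=\frac{N_i^\pm}{N\nu_i^\pm},\qquad M_i=\min\{M_i^+,M_i^-\},\qquad\sigma_i=\min\{1,(N\nu_i^+)^{-1/2}\},\qquad S=\sum_i\sigma_i.$$

At least half of the $\nu_i^+$ are at most $1/n$. Hence $S\ge\frac n2\min\{1,\sqrt{n/N}\}\ge48\varepsilon n$ for small $c_0$.

Let $b=N\nu_i^+(1-\nu_i^+)$. A direct calculation gives $\mathbb E[M_i^+-M_i^-\mid N_i^+]=(N_i^+-N\nu_i^+)/b$. The numerator has second moment $b$ and fourth moment at most $3b^2+b$. By the inequalities of Jensen and Hölder,

$$\mathbb E|M_i^+-M_i^-|\ge(3b+1)^{-1/2}\ge\sigma_i/2.$$

Thus $\mathbb EM_i\le1-\sigma_i/4$. Also $\operatorname{Var}M_i\le2\sigma_i^2$. For $\sigma_i<1$ this follows from $(M_i-1)^2\le(M_i^+-1)^2+(M_i^--1)^2$. For $\sigma_i=1$ it follows from $\mathbb EM_i^2\le\mathbb E[M_i^+M_i^-]\le1$.

Consequently $\operatorname{Var}\sum_iM_i\le2S^2$. By the inequalities of Cantelli and Markov, with probability at least $1/129-1/258=1/258$ we have both

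$$\sum_iM_i\le n-S/8\qquad\text{and}\qquad\sum_{i:\sigma_i=1}M_i\le258S.$$

Condition on which set $A_i^\pm$, if any, contains each draw, and suppose that these two inequalities hold. Choose each $A_i$ to attain $M_i$. The first expression in (18) is then a sum of independent nonnegative terms, one for each draw in $\bigcup_iA_i$. Its mean is $\sum_iM_i$, and each term has mean at most $258S$.

Feige's inequality [13] states that a sum of independent nonnegative variables with means at most one is less than its mean plus $\delta$ with probability at least $\min\{\delta/(1+\delta),1/13\}$. With $\delta=1/4128$, our sum is at most $n-S/16\le(1-3\varepsilon)n$ with conditional probability at least $1/4129$. So (18) has probability at least $(258\cdot4129)^{-1}-8c_0$, which exceeds $c_0$ when $c_0$ is small. □

## 4 Choosing the IS measure for arbitrary distributions

We now drop Assumption 2. The distribution may be discrete or multimodal, and the feasible set of (1) may be disconnected.

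### 4.1 A sample size independent of the risk level

**Theorem 9.** *Under Assumption 1, for every $\alpha\in(0,1)$ there is an IS measure such that (3) holds with probability at least $1-\beta$ whenever $N\ge\varepsilon^{-Cn}\ln(2/\beta)$.*

The theorem follows from the next lemma, which we prove afterwards.

**Lemma 10.** *Let $\eta\in(0,1/4)$, and let $Y$ be a nonempty compact convex set on which $p>\gamma>0$. There is a measure $\mu'\le\mu$, of total mass $|\mu'|\le\eta^{-Cn}\gamma$, such that $\mu'(V_x)\ge(1-4\eta)\gamma$ for all $x\in Y$.*

*Proof of Theorem 9.* Take $\gamma$, $Y$ and $\nu_2$ as in the proof of Theorem 4, with the same conventions in the trivial cases. Apply Lemma 10 with $\eta=\varepsilon/16$, and use (7) with $\nu_1=\mu'/|\mu'|$. The right inequality in (3) follows as before.

Put $\omega=L\,d\mu'/d\mu$. Then $\omega\le L$ and $\omega\le3|\mu'|\le\varepsilon^{-Cn}\alpha$. For $x\in Y$,

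$$\mathbb E_\nu[\omega\mathbb 1_{V_x}]=\mu'(V_x)\ge(1+\varepsilon/2)\alpha.$$

Apply part 2 of Lemma 2 with $\varepsilon/2$. If the constant in the theorem is large enough, then with probability at least $1-\beta/2$ we have $\hat p\ge\hat q>\alpha$ throughout $Y$. □

*Proof of Lemma 10.* We use Frankl's skew form of Bollobás's inequality [14]. Let $(A_i,B_i)$ be a sequence of pairs of sets with $|A_i|\le a$, $|B_i|\le b$ and $A_i\cap B_i=\emptyset$. If $A_i\cap B_j\ne\emptyset$ for all $i<j$, there are at most $\binom{a+b}a$ pairs.

Put

$$k=\lceil Cn\eta^{-2}\ln(1/\eta)\rceil,\qquad l=\lceil\eta k\rceil,\qquad N_0=\lceil(1+\eta)(k+l)/\gamma\rceil.$$

Since $\eta k\ge2$ and $\gamma<1$, we have $N_0\gamma\le(1+\eta)^3k$. Draw $\xi^1,\dots,\xi^{N_0}$ independently from $\mu$. This sample is used only to define $\mu'$.

**Step 1: with probability at least $1-\eta$, every point of $Y$ violates more than $k$ draws.** In any sample, call an index set $I$ *tight* if the constraints outside $I$ have a common point in $Y$, and their least common point $x_I$ violates every constraint in $I$. Distinct tight sets have distinct points $x_I$.

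There are at most $\binom{n+j}n$ tight sets of size $j$; compare Clarkson [9]. To prove this, list them in decreasing order of $x_I$. By Lemma 1, each $x_I$ is determined by a set of at most $n$ indices disjoint from $I$. Every later point violates one of these constraints, so every later tight set meets that set. Frankl's inequality gives the bound.

Let $Z_{m,j}$ count the tight sets of size $j$ among $m$ draws. Fix $j\le k$. Let $E$ be the event that $N_0-j$ draws have a common feasible point in $Y$, and let $x$ be the least such point. By exchangeability,

$$\mathbb EZ_{N_0,j}=\binom{N_0}j\mathbb E[p(x)^j\mathbb 1_E],\qquad\mathbb EZ_{N_0+l,j+l}=\binom{N_0+l}{j+l}\mathbb E[p(x)^{j+l}\mathbb 1_E].$$

As $p(x)>\gamma$, it follows that

$$\binom{n+2k}n\ge\mathbb EZ_{N_0+l,j+l}\ge\Big(\frac{N_0\gamma}{k+l}\Big)^l\,\mathbb EZ_{N_0,j}\ge e^{\eta^2k/2}\,\mathbb EZ_{N_0,j}.$$

If some point violates at most $k$ draws, then a minimal subset of those draws whose removal restores feasibility is tight. The probability of this is at most $(k+1)\binom{n+2k}ne^{-\eta^2k/2}$, which is at most $\eta$ when the constant in $k$ is large enough.

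**Step 2: a small subsample has the same property.** This is the argument for Helly's theorem with tolerance [21]. Suppose that the event of Step 1 occurs. Call a set of at most $n+1$ indices a *conflict* if its constraints have no common point in $Y$. By Helly's theorem, no set of at most $k$ indices meets all conflicts.

Take a minimal family of conflicts with this property. For each member, some set of at most $k$ indices meets all the other members and misses that one. By Frankl's inequality, the union $S$ of the family satisfies

$$|S|\le(n+1)\binom{n+k+1}{n+1}\le\eta^{-Cn}.$$

Every $x\in Y$ violates a constraint in each conflict. It therefore violates more than $k$ constraints indexed by $S$.

**Step 3: averaging.** Choose the family by a fixed ordering of the finitely many possibilities, and put $S=\emptyset$ if the event of Step 1 fails. Define

$$\mu'(A)=\frac1{N_0}\,\mathbb E\,\#\{j\in S:\xi^j\in A\}.$$

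Then $\mu'\le\mu$ and $|\mu'|\le\eta^{-Cn}/N_0\le\eta^{-Cn}\gamma$. For $x\in Y$ we have $\mu'(V_x)\ge(1-\eta)k/N_0\ge(1-4\eta)\gamma$. □

### 4.2 Exponential growth in the dimension is necessary

**Theorem 11.** *Let $n\ge48$ and $\alpha\le2^{-n}$. There is a problem satisfying Assumption 1, with $\vartheta(\gamma)=1$ for all $0\le\gamma<2\alpha$, such that $\mathbb P\{\hat\vartheta=0\}\ge1/2$ for every IS measure and every $N\le2^{n/16-3}$. The problem can be chosen to satisfy either one of the two conditions in Assumption 2.*

*Proof.* Put $\ell=\lfloor(n-4)/2\rfloor$, $k=\ell+2$ and $\Theta=\{j2^{-\ell}:0\le j<2^\ell\}$. Let $\varphi(\theta)=(\theta,\theta^2,\dots,\theta^{2k-1})$ and $Y=\operatorname{conv}\varphi(\Theta)$. For each half-open dyadic interval $I\subset[0,1)$ of depth $1,\dots,\ell$, put $Y_I=\operatorname{conv}\varphi(\Theta\setminus I)$.

We claim that every $y\in Y$ lies outside at least $\ell$ of the sets $Y_I$. Write $y=\int\varphi\,d\lambda$ for a probability measure $\lambda$ on $\Theta$. All measures that represent $y$ in this way give the same integral to each polynomial of degree at most $2k-1$.

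Suppose first that $\lambda$ has fewer than $k$ support points. Integrating the square of the polynomial with these roots shows that every representing measure is supported on them. By interpolation, every such measure equals $\lambda$. Hence $y\notin Y_I$ for the $\ell$ intervals containing a given support point.

Otherwise, let $Q$ be the monic polynomial of degree $k$ that is orthogonal in $L^2(\lambda)$ to all lower degrees. It has $k$ distinct zeros in $[0,1)$, and we use the classical separation argument for these zeros [23]. Suppose that $I$ contains two of them, $\theta_1$ and $\theta_2$. Write $Q(\theta)=(\theta-\theta_1)(\theta-\theta_2)R(\theta)$, so that $\int QR\,d\lambda=0$. The quadratic factor is positive outside $I$. A representing measure that avoids $I$ would thus give integral zero to $R^2$. So would $\lambda$, which is impossible because $R$ has only $k-2$ zeros. Hence $y\notin Y_I$.

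If an interval of depth $\ell$ contains two zeros, this applies to it and its ancestors, which gives $\ell$ intervals. If none does, the zeros occupy $k$ distinct leaves of the dyadic tree. The subtree they span has $k-1$ branching nodes, of which at least $k-2=\ell$ differ from the root. The claim follows.

Let $X$ be the convex hull of $Y\times\{0\}$ and the apex $(0,1)$, and let $h$ be the height above the base. Add a coordinate fixed at zero if needed to reach dimension $n$. Scenario $I$ has probability $2\alpha/\ell$. It requires $x$ to lie in the convex hull of $Y_I\times\{0\}$ and the apex, with $G$ the distance to that set. These probabilities sum to less than one, and the remaining scenario imposes nothing. The apex has risk zero, and by the claim every other point has risk at least $2\alpha$. So $\vartheta(\gamma)=1$ for $\gamma<2\alpha$.

Fix $\nu$ and put $j=\lfloor\ell/8\rfloor$, so that $N\le2^{j-1}$. Choose $\theta\in\Theta$ uniformly and independently of the sample. The point $(\varphi(\theta),0)$ violates only the intervals containing $\theta$. Those of depth at most $j$ contribute to $\hat p$ an amount of mean $2\alpha j/\ell\le\alpha/4$. This amount exceeds $\alpha$ with probability at most $1/4$. The probability that any draw is a deeper interval containing $\theta$ is at most $N2^{-j-1}\le1/4$. Thus $\hat\vartheta=0$ with probability at least $1/2$.

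To make $\mu$ log-concave, generate the scenario from a uniform variable on $[0,1]$. To make $G$ jointly convex instead, place the scenarios at the vertices of a simplex. Then let $G$ be the distance to the convex hull of all pairs $(x,\xi)$ in which $\xi$ is a vertex and $x\in X$ satisfies its constraint. Neither change affects the argument. □

## 5 Computing a decision from pointwise IS measures

The sufficient condition of [2] asks for one IS measure whose likelihood ratio is small on $V_x$ for every $x$ in an outer approximation of the feasible set. Under Assumption 2 the two quantifiers can be exchanged. In this section $X$ stands for a compact convex outer approximation, and we assume the following.

**Assumption 3.** There is a number $K\ge1$ with $K\alpha\le1/4$ such that, for each $x\in X$, we can sample from an IS measure $\nu_x$ with known likelihood ratio satisfying $d\mu/d\nu_x\le K\alpha$ on $V_x$.

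This implies $p\le K\alpha$ on $X$, which is a real restriction on the outer approximation. For $\alpha\le1/8$, the example of Proposition 3 satisfies it with $K=2$: average $\mu$ with $\mu(\cdot\mid V_x)$.

Put $m=1+\lceil8nK/\varepsilon\rceil$, and let $y_1$ be the least point of $X$. For $j=2,\dots,m$:

1. Let $\nu^j$ be the average of $\nu_{y_1},\dots,\nu_{y_{j-1}}$, with likelihood ratio $L^j$, and let $R_j=\bigcup_{l<j}V_{y_l}$.
2. Draw $N$ new samples from $\nu^j$.
3. Let $y_j$ be the least point of $\{x\in X:P_N[L^j\mathbb 1_{V_x\cap R_j}]\le\alpha\}$.

The output is $\bar y=\frac1m\sum_jy_j$. Updating the IS measure along the iterates is familiar in the minimization of conditional value-at-risk [11]. Here the number of rounds is independent of $\alpha$, of the diameter of $X$ and of any Lipschitz constant.

**Theorem 12.** *Suppose that Assumptions 1–3 hold, that $\vartheta((1-\varepsilon)\alpha)<\infty$, and that*

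$$N\ge\frac{Cn^2K^2}{\varepsilon^3}\ln\frac{2nK}{\varepsilon\beta}.$$

*With probability at least $1-\beta$, all the sampled problems are feasible and*

$$h(\bar y)\le\vartheta((1-\varepsilon)\alpha),\qquad p(\bar y)\le(1+2\varepsilon)\alpha.$$

The proof rests on the following lemma. It bounds the risk of an average using only those violations of each point that it shares with earlier points.

**Lemma 13.** *Suppose that Assumption 2 holds. Let $y_1,\dots,y_m$, with $m\ge2$, and their average $\bar y$ all have risk at most $\kappa\le1/4$. If $\mu\big(V_{y_j}\cap\bigcup_{l<j}V_{y_l}\big)\le\gamma<1$ for every $j$, then*

$$p(\bar y)\le\gamma+\frac{8n\kappa}{m-1}.$$

*Proof of Theorem 12.* Condition on the rounds before $j$. The function $\omega=L^j\mathbb 1_{R_j}$ is bounded by $mK\alpha$, and $\mathbb E_{\nu^j}[\omega\mathbb 1_{V_x}]=\mu(V_x\cap R_j)$. By Lemma 2, except with probability $\beta/m$, two things hold. A fixed optimizer at level $(1-\varepsilon)\alpha$ is feasible in round $j$, and $\mu(V_{y_j}\cap R_j)\le(1+\varepsilon)\alpha$.

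When this is so in every round, all $h(y_j)$ are at most $\vartheta((1-\varepsilon)\alpha)$, and by convexity so is $h(\bar y)$. Lemma 13, with $\kappa=K\alpha$ and $\gamma=(1+\varepsilon)\alpha$, bounds $p(\bar y)$. □

*Proof of Lemma 13.* Use the relaxation of Section 3.1, with $M$ inequalities and $x_0=\bar y$. Let $w\ge0$ be a subgradient at $0$ of the function $\Psi$ in (8). Put $s^j=s(y_j)$ and $\psi_j=\Psi(0)+w\cdot s^j$. Since $\sum_js^j=0$, we have $\sum_j\psi_j=m\Psi(0)$. Let $\mathcal J=\{j:\psi_j>0\}$. If $\mathcal J$ is empty then $\pi(0)=0$, so assume that it is not.

The set $U(s^j_+)=U(s^j)\cup U(0)$ has measure at most $2\kappa\le1/2$. Hence

$$\Psi(0)+w\cdot s^j_+\le\Psi(s^j_+)\le4\kappa.$$

For $j\in\mathcal J$ this also gives $w\cdot s^j_-\le4\kappa$, so $\sum_iw_i|s_i^j|\le8\kappa$. Apply Lewis's theorem to the nonzero forms among $u\mapsto w_ib_i\cdot u$. By (6), $w_i|s_i^j|\le8\kappa\tau_i$ for these $i$ and all $j\in\mathcal J$. The coordinatewise maximum $S$ of the vectors $s^j$, $j\in\mathcal J$, therefore satisfies $w\cdot S\le8n\kappa$.

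Let $j\in\mathcal J$ be any element but the first. Let $S^{<j}$ and $S^{\le j}$ be the coordinatewise maxima over the indices of $\mathcal J$ before $j$ and up to $j$. Their difference gives the identity

$$\min(s^j,S^{<j})=s^j-(S^{\le j}-S^{<j}).$$

Moreover, $U(\min(s^j,S^{<j}))\subseteq V_{y_j}\cap\bigcup_{l<j}V_{y_l}$. The subgradient inequality yields

$$\psi_j\le\frac\gamma{1-\gamma}+w\cdot(S^{\le j}-S^{<j}).$$

Sum these inequalities and add $\psi_j$ for the first element of $\mathcal J$. The sum telescopes to

$$m\Psi(0)\le\sum_{j\in\mathcal J}\psi_j\le(m-1)\frac\gamma{1-\gamma}+\Psi(0)+w\cdot S.$$

Thus $\Psi(0)\le\gamma/(1-\gamma)+8n\kappa/(m-1)$. The map $y\mapsto y/(1+y)$ is increasing and $1$-Lipschitz on $[0,\infty)$, so $\pi(0)\le\gamma+8n\kappa/(m-1)$. Let $M\to\infty$. □

## 6 Conclusions

For convex problems on a compact set, the factor $1/\alpha$ in the sample size needed to estimate the optimal value can always be removed by a change of measure. This does not require uniform variance reduction. The remaining cost depends on the structure of the problem. Under joint convexity and a $(-1)$-concave distribution with a density, it is $n/\varepsilon^2$ up to logarithmic factors once $\alpha\le\varepsilon/(600n)$. For larger $\alpha$, Lemma 2 with $\nu=\mu$ gives $n^2/\varepsilon^3$ up to logarithmic factors. If either structural condition is dropped, the worst-case cost at fixed accuracy is exponential in $n$.

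Two questions remain. The first is whether the measure of Theorem 4 can be constructed and sampled in polynomial time for an explicit system of linear inequalities. The second is whether the dependence on $K$ in Theorem 12 can be made logarithmic, which would allow very crude outer approximations. All our bounds count samples, and we have not bounded the time needed to solve the sampled problems.
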